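# The smallest split that pruning can detect in a conditional copula tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a jump of the association parameter must be for the pruning step of a conditional copula tree to find it. We consider a bivariate response, $d$ continuous covariates and a regular one-parameter copula family. The Clayton, Frank, Gumbel and Gaussian families qualify on compact subsets of their usual open parameter ranges. The covariate density and the conditional margins are unknown and $s$-Hölder in the covariates, in a total variation sense, with $s>0$ known. For a fixed maximal tree, the minimax jump size is of exact order
$$n^{-1/2}\vee\Big(n^{-\frac{4s}{4s+d}}\wedge n^{-\frac{s(d+1)}{d(2s+1)}}\Big).$$
The resulting exponent exceeds $s/(2s+1)$ in every dimension, while the optimal exponent for estimating the parameter of a leaf tends to zero as $d$ grows. This advantage disappears if the margins may jump between leaves. When the split positions are unknown, jumps across faces of fixed size are detected at the same rate, up to a factor $(\log n)^2$.

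## 1 Introduction

Conditional copulas separate the effect of covariates on the dependence between responses from their effect on each response. Bonacina, Lopez and Thomas (2024) estimate them with the regression trees of Breiman et al. (1984). The margins are fitted first, a maximal tree is grown on the pseudo-observations, and this tree is then pruned. In this paper, we determine how far the pruning step can be improved, by any method.

Their Theorem 3 concerns a fixed distribution and uses a penalty of larger order than $n^{-1/2}$. A jump of size $\delta$ in the copula parameter raises the expected log-likelihood by $O(\delta^2)$, which outweighs such a penalty only if $\delta\gg n^{-1/4}$. Their bounds also contain the error of the margins. For twice differentiable margins and $d$ covariates, this error is about $n^{-2/(4+d)}$. With two derivatives in the sense of Assumption 1 below, we show that the smallest detectable jump is of order
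$$n^{-1/2}\ \text{ if } d\le 8,\qquad n^{-8/(8+d)}\ \text{ if } d=9,10,\qquad n^{-2(d+1)/(5d)}\ \text{ if } d\ge 11 .$$

Deciding whether a split is real amounts to testing the simplifying assumption. Such tests have been proposed by Derumigny and Fermanian (2017) and Kurz and Spanhel (2022), and Derumigny, Fermanian and Min (2020) compare Kendall's taus between the boxes of a tree. Gijbels, Omelka and Veraverbeke (2015) and Portier and Segers (2018) study the effect of smoothing the margins on a simplified copula. These works do not give minimax separation rates. Moen (2024) gives such rates for changes in the covariance of centered observations, where no regression function has to be removed.

The rate $n^{-4s/(4s+d)}$ is classical for quadratic functionals and conditional covariances (Bickel and Ritov, 1988; Laurent, 1996; Robins et al., 2008, 2009). Related rates hold for variance functions (Shen et al., 2020) and heterogeneous treatment effects (Kennedy et al., 2024; Liu and Neykov, 2026). It is the rate reached by estimating each leaf optimally and comparing the results. We show that this strategy is suboptimal exactly when $d$ exceeds an explicit threshold, lying between $4s+2$ and $4s+3$. To our knowledge, the optimal exponent beyond this threshold is new.

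Our procedure combines the projection $U$-statistics of Laurent and of Robins et al. with one-sided kernels (Müller, 1992) and averaging over the other covariates (Newey, 1994). The last two devices alone suggest the one-dimensional rate $n^{-s/(2s+1)}$, which is also suboptimal. The main work is the lower bound. It borrows correlated random signs from Robins et al. (2009), and the idea of matching the laws of isolated observations from Shen et al. (2020). Two further ingredients are needed. The first is a cascade of perturbations that become finer with the distance to the split. The second is a way to imitate a change of the copula parameter, to any polynomial accuracy, by changing only the margins.

Section 2 presents the model and the procedure, and Section 3 states the results. Section 4 applies them to the usual families. All proofs are in the Appendix.

## 2 Pruning a conditional copula tree

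### 2.1 Model and notations

We observe $n$ independent copies $(\mathbf Y_i,\mathbf X_i)$ of $(\mathbf Y,\mathbf X)$, where $\mathbf Y\in\mathbb R^2$ and $\mathbf X$ has density $f$ on $\mathcal X=[0,1]^d$. The conditional margins $F^{(1)}(\cdot|\mathbf x)$ and $F^{(2)}(\cdot|\mathbf x)$ are absolutely continuous. Let $\{C_\theta:\theta\in\Theta\}$ be a copula family indexed by a compact interval, with Kendall's tau $\tau(\theta)$. We write $p_\theta(\cdot|\mathbf x)$ for the density of the c.d.f.
$$(y,z)\mapsto C_\theta\big(F^{(1)}(y|\mathbf x),F^{(2)}(z|\mathbf x)\big).$$
Given $\mathbf X=\mathbf x$, the response has density $p_{\theta^0(\mathbf x)}(\cdot|\mathbf x)$.

Fix a maximal tree $\mathbb T_{\max}$ with at least two leaves, all boxes with nonempty interior. Two leaves are *adjacent* if they share a $(d-1)$-dimensional piece of boundary. When $\theta^0$ is constant on each leaf, let $\mathbb T^0$ be the smallest subtree on whose leaves it is still constant. The aim of pruning is to recover $\mathbb T^0$.

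For $s>0$, put $q=\lceil s\rceil-1$ and
$$\delta_n^{\rm leaf}=n^{-1/2}\vee n^{-\frac{4s}{4s+d}},\qquad \delta_n=n^{-1/2}\vee\Big(n^{-\frac{4s}{4s+d}}\wedge n^{-\frac{s(d+1)}{d(2s+1)}}\Big).$$
Let $d_s\in(4s+2,4s+3)$ be the larger root of $d^2-(4s+3)d+4s$. Comparing exponents shows that $\delta_n=\delta_n^{\rm leaf}$ if $d\le d_s$. If $d>d_s$, then $\delta_n=n^{-s(d+1)/\{d(2s+1)\}}=o(\delta_n^{\rm leaf})$.

### 2.2 Pruning by local concordance

The procedure does not use pseudo-observations. Let $\varsigma(\mathbf y,\mathbf y')=\operatorname{sgn}\{(y-y')(z-z')\}$ for $\mathbf y=(y,z)$ and $\mathbf y'=(y',z')$, and let $n'=\lfloor n/2\rfloor$. For a kernel $\Gamma$ and $\tau\in[-1,1]$, define
$$S(\Gamma,\tau)=\frac1{n'^2}\sum_{i\le n'<l\le 2n'}\Gamma(\mathbf X_i,\mathbf X_l)\{\varsigma(\mathbf Y_i,\mathbf Y_l)-\tau\}=S_1(\Gamma)-\tau S_0(\Gamma).$$

**Inside a leaf.** Cut a box $W$ into $N^d$ congruent cells, with $N=\lceil n^{2/(4s+d)}\rceil$. Let $\Pi$ be the kernel of the orthogonal projection of $L^2(W)$ onto functions that are polynomials of degree at most $q$ on each cell. Set $\widehat\tau_W=S_1(\Pi)/S_0(\Pi)$, truncated to $[-1,1]$ and equal to zero if the denominator vanishes.

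**Along a face.** This statistic is used when $d>d_s$. A *window* is a cube $W\subset\mathcal X$ with a chosen axis. The coordinate $t$ along this axis, measured from the center, defines the halves $W^\pm=W\cap\{\pm t>0\}$. Cut $W$ into $N^d$ congruent cells, and set
$$N=2\lceil n^{1/d}\rceil,\qquad w=(n\delta_n^2)^{-1}.$$
Since $d>4s+1$, we have
$$wN\to0,\qquad (w/N)^s\asymp\delta_n. \tag{1}$$

Fix a bounded function $\omega$ supported on $[0,1]$ with $\int t^l\omega(t)\,dt=\mathbf 1_{l=0}$ for $0\le l\le 2q$. Put $\omega_w(t)=\operatorname{sgn}(t)\,w^{-1}\omega(|t|/w)$.

For $\mathbf x\in W$ with $|t|\le w$, two cells touch the plane $\{t=0\}$ at the projection of $\mathbf x$. Let $\Pi^+(\mathbf x,\mathbf x')$ and $\Pi^-(\mathbf x,\mathbf x')$ be their polynomial projection kernels. Each is extended as a polynomial in $\mathbf x$, and is zero when $\mathbf x'$ is outside its cell. Define
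$$\Gamma_W(\mathbf x,\mathbf x')=\tfrac12\,\omega_w(t)\,(\Pi^++\Pi^-)(\mathbf x,\mathbf x'),\qquad \widehat\Delta_W=S(\Gamma_W,\widehat\tau_{W^-}).$$
Thus observations in two very thin slabs, one on each side of the face, are compared with the same neighbors at distance about $n^{-1/d}$.

**Pruning step.** Consider two adjacent leaves. If $d\le d_s$, compute the difference of their estimates $\widehat\tau$. Otherwise, compute $\widehat\Delta_W$ for a fixed window with one half in each leaf. Declare the leaves different if the absolute value exceeds a threshold. The split of a node is kept if and only if the node contains two leaves declared different.

## 3 Minimax results

### 3.1 Conditions and assumptions

A map from $\mathcal X$ to a Banach space is *$(s,L)$-Hölder* if its derivatives of order at most $q$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$. We fix $L\ge1$.

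**Assumption 1.** We have $f\ge1/L$. For every $\theta\in\Theta$, the map $\mathbf x\mapsto f(\mathbf x)p_\theta(\cdot|\mathbf x)\in L^1(\mathbb R^2)$ is $(s,L)$-Hölder.

This restricts the design and the margins, and does not involve $\theta^0$. It is a version of the total variation smoothness of Neykov, Balakrishnan and Wasserman (2021). It is stronger than smoothness of the marginal c.d.f.s, which Bonacina et al. use for their kernel estimator.

The condition on the family is written on the logistic scale, so as to allow unbounded copula densities. Let
$$\Lambda(y)=(1+e^{-y})^{-1},\qquad H_\theta(y,z)=C_\theta(\Lambda(y),\Lambda(z)),\qquad g_\theta=\partial_y\partial_zH_\theta .$$
A smooth function of $(\theta,y,z)\in\Theta\times\mathbb R^2$ is *tame* if it and each of its partial derivatives are bounded by polynomials in $(y,z)$.

**Assumption 2.** The density $g_\theta$ is positive, and the functions $\log g_\theta$ and $k_\theta=\partial_\theta H_\theta/g_\theta$ are tame. Moreover, $\tau'$ does not vanish on $\Theta$.

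### 3.2 Optimal rate for a single leaf

We begin with the benchmark, whose exponent is the one expected from the work on quadratic functionals.

**Proposition 1.** *Let Assumption 2 hold, and consider the laws that satisfy Assumption 1 with $\theta^0$ constant. Then $\widehat\tau_{\mathcal X}-\tau(\theta^0)=O_P(\delta_n^{\rm leaf})$ uniformly, and*
$$\lim_{c\to0}\ \liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\mathbb P}\ \mathbb P\big(|\widehat\theta-\theta^0|\ge c\,\delta_n^{\rm leaf}\big)\ge\tfrac12 .$$

### 3.3 Optimal rate for the pruning step

Let $\mathcal P(\delta)$ be the set of laws satisfying Assumption 1 for which $\theta^0$ is constant on each leaf of $\mathbb T_{\max}$, with values on adjacent leaves either equal or at least $\delta$ apart. Define
$$\mathcal R_n(\delta)=\inf_{\widehat{\mathbb T}}\ \sup_{\mathbb P\in\mathcal P(\delta)}\mathbb P(\widehat{\mathbb T}\ne\mathbb T^0),$$
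where the infimum is over all procedures.

**Theorem 2.** *Let $s>0$ and $d\ge1$, and let Assumption 2 hold.*

*(i) We have $\lim_{C\to\infty}\limsup_n\mathcal R_n(C\delta_n)=0$. This is achieved by the procedure of Section 2.2 with threshold $\sqrt C\,\delta_n$.*

*(ii) We have $\lim_{c\to0}\liminf_n\mathcal R_n(c\delta_n)\ge1/2$. This holds even if $\mathbf X$ is known to be uniform and $\theta^0$ is known to be one of two functions: a given constant $\theta_0$ in the interior of $\Theta$, or this constant increased by $c\delta_n$ on one side of the root split.*

*(iii) If Assumption 1 is imposed only on each leaf separately, both limits hold with $\delta_n^{\rm leaf}$ in place of $\delta_n$.*

For $d>d_s$, the tree can therefore be recovered from jumps that are polynomially smaller than the minimax error on its parameters. By (iii), this is possible because the design and the margins are smooth across the split.

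Here is an informal explanation of the exponent. A perturbation of the first margin at scale $\rho$ has size $\rho^s$. A perturbation of the second margin that is switched on within distance $t$ of the split has size $t^s$. If the two are correlated, they imitate a jump $\delta=(\rho t)^s$. Taking $\rho=n^{-1/d}$ and $nt\delta^2=1$ gives the last exponent in $\delta_n$.

This scale $\rho$ cannot be kept throughout the leaf, because pairs of nearby observations would reveal it. The proof uses a scale of about $\delta^{1/s}/t$ at distance $t$, until the scale and the distance meet.

### 3.4 Unknown split positions

Theorem 2 treats the maximal tree as given. The next result needs no candidate splits, and allows any measurable $\theta^0$.

**Theorem 3.** *Let Assumption 2 hold and fix $\ell\in(0,1]$. There is a family $\widehat{\mathcal W}$ of cubes, computed from the data, for which the following holds with probability tending to one, uniformly under Assumption 1.*

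*(i) There is no member of $\widehat{\mathcal W}$ on which $\theta^0$ is constant.*

*(ii) Every window of side $\ell$ on whose halves $\theta^0$ takes two constant values at least $\delta_n(\log n)^2$ apart contains a member of $\widehat{\mathcal W}$.*

Any maximal tree, even one grown on the same data, can then be pruned by collapsing the nodes that contain no member of $\widehat{\mathcal W}$. On the event of the theorem, no node with constant $\theta^0$ remains split, and every internal node containing a window as in (ii) keeps its split. By Theorem 2(ii), the required jump size is optimal up to the logarithmic factor.

## 4 Examples

**Proposition 4.** *Assumption 2 holds for every compact interval $\Theta$ in the following ranges: $(0,\infty)$ for the Clayton family, $\mathbb R$ for the Frank family, $(1,\infty)$ for the Gumbel family and $(-1,1)$ for the Gaussian family.*

This covers the three families used by Bonacina et al. The table gives the exponent $\gamma$ of each rate $n^{-\gamma}$ for $s=2$. The constants in these rates depend on $d$.

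| $d$ | 2 | 8 | 10 | 20 | 100 | limit |
|---|---|---|---|---|---|---|
| Kernel estimation of the margins, up to logarithms | 0.333 | 0.167 | 0.143 | 0.083 | 0.019 | 0 |
| Optimal estimation of a leaf | 0.5 | 0.5 | 0.444 | 0.286 | 0.074 | 0 |
| Optimal pruning | 0.5 | 0.5 | 0.444 | 0.420 | 0.404 | 0.4 |

## 5 Conclusion

We have obtained the exact order of the jumps that can be detected when pruning a fixed bivariate copula tree with smooth unknown margins. Up to dimension $d_s$, it is optimal to estimate the leaves and compare them. Beyond $d_s$, the optimal rate is faster, and it is reached by comparing thin slabs along the split.

We have not treated adaptation to $s$, responses of higher dimension, or a number of leaves growing with $n$ in Theorem 2. We also do not know the sharp logarithmic factor in Theorem 3.

## 6 Appendix

Section 6.1 studies the two statistics and constructs the least favorable margins. The results of Sections 3 and 4 are then proved in Sections 6.2 to 6.4.

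### 6.1 Preliminary results

Throughout, $n$ is large, $C$ is a constant that may change, and all bounds are uniform over the model. We write $\langle y\rangle=1+|y|$ and $\mathfrak h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\mathfrak h^2\le\|p-p'\|_1\le2\mathfrak h$.

The logistic law has all moments, so Assumption 2 bounds the Fisher information. Hence, for any margins,
$$\mathfrak h\big(p_\theta(\cdot|\mathbf x),p_{\theta'}(\cdot|\mathbf x)\big)\le C|\theta-\theta'|\asymp|\tau(\theta)-\tau(\theta')|. \tag{2}$$

#### 6.1.1 The two statistics

For $\mu,\nu\in L^1(\mathbb R^2)$, put $Q_\tau(\mu,\nu)=\iint\{\varsigma(\mathbf y,\mathbf y')-\tau\}\mu(\mathbf y)\nu(\mathbf y')\,d\mathbf y\,d\mathbf y'$. This is a symmetric bilinear form of norm at most 2. Hoeffding's decomposition and $f\le L$ give, for $i=0,1$,
$$\operatorname{Var}S_i(\Gamma)\le \frac Cn\int\Big(\int|\Gamma|\,d\mathbf x'\Big)^2d\mathbf x+\frac Cn\int\Big(\int|\Gamma|\,d\mathbf x\Big)^2d\mathbf x'+\frac C{n^2}\iint\Gamma^2. \tag{3}$$

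The projection kernel of a cell is bounded by $CN^d$ and reproduces polynomials of degree $q$. By Taylor's formula, it approximates an $(s,L)$-Hölder map within $CN^{-s}$. Both facts remain true for its polynomial extension to a neighboring cell.

**Lemma 5.** *If $\theta^0=\theta$ on a fixed box $W$ and Assumption 1 holds on $W$, then $\widehat\tau_W=\tau(\theta)+O_P(\delta_n^{\rm leaf})$.*

*Proof.* Let $\mu=fp_\theta$ and $Q=Q_{\tau(\theta)}$, so that $Q(\mu,\mu)=0$ at each $\mathbf x$. By orthogonality,
$$\mathbb E S(\Pi,\tau(\theta))=\int_WQ(\mu,\Pi\mu)=-\int_WQ(\mu-\Pi\mu,\mu-\Pi\mu)=O(N^{-2s}).$$
By (3), the variances are $O(1/n+N^d/n^2)$. Finally, $\mathbb ES_0(\Pi)=\int_W(\Pi f)^2\ge |W|/L^2$. ∎

**Lemma 6.** *Let $d>d_s$, let Assumption 1 hold, and let $\theta^0=\theta_\pm$ on the halves of a window $W$ of fixed side. Put $\Delta=\tau(\theta_+)-\tau(\theta_-)$ and $I_W=\frac14\int_{W\cap\{t=0\}}f^2$. Let $\tau_*$ be Kendall's tau of $(C_{\theta_+}+C_{\theta_-})/2$. Then*
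$$\mathbb ES(\Gamma_W,\tau_*)=\Delta\{I_W+o(1)\}+O(\delta_n),\qquad \mathbb ES_0(\Gamma_W)=O(w^s), \tag{4}$$
*and $\widehat\Delta_W=\Delta\{I_W+o_P(1)\}+O_P(\delta_n)$.*

*Proof.* Define, on both sides of the face,
$$\mu^\pm=fp_{\theta_\pm},\quad \bar\mu=\tfrac12(\mu^++\mu^-),\quad \tilde\mu=\tfrac12(\mu^+-\mu^-),\quad \nu=\tfrac12(\Pi^+\mu^++\Pi^-\mu^-).$$
Write $Q=Q_{\tau_*}$. The densities $p_{\theta_+}(\cdot|\mathbf x)$ and $p_{\theta_-}(\cdot|\mathbf x)$ have the same margins, so $Q(\bar\mu,\bar\mu)=0$ and $Q(\tilde\mu,\bar\mu)=f^2\Delta/4$. We also have $\|\nu-\bar\mu\|_1\le CN^{-s}$ and, by (2), $\|\tilde\mu\|_1\le C|\Delta|$. Now
$$\mathbb ES(\Gamma_W,\tau_*)=\int_W\omega_w(t)\,Q(\bar\mu,\nu)+\int_W\operatorname{sgn}(t)\,\omega_w(t)\,Q(\tilde\mu,\nu).$$
The second integral is $\Delta\{I_W+o(1)\}$.

For the first, use the identity
$$2Q(\bar\mu,\nu)=Q(\nu,\nu)-Q(\nu-\bar\mu,\nu-\bar\mu).$$
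Fix all coordinates but $t\in[-w,w]$. Then $\nu$ is a polynomial of degree at most $q$ in $t$. By Taylor's formula, $\nu-\bar\mu=E_0+E_1$, where $E_0$ is such a polynomial and $\|E_1\|_1\le Cw^s$. It follows from (1) that $\|E_0\|_1\le CN^{-s}$. Thus $Q(\bar\mu,\nu)$ is a polynomial of degree at most $2q$, up to an error $O(w^sN^{-s})=O(\delta_n)$. Since $\omega_w$ annihilates these polynomials, the first part of (4) follows. The second follows by expanding $f$ in $\mathbb ES_0=\frac12\int\omega_wf\,(\Pi^+f+\Pi^-f)$.

Next,
$$\int|\Gamma_W|\,d\mathbf x'\le \frac Cw\mathbf 1_{|t|\le w},\qquad \int|\Gamma_W|\,d\mathbf x\le CN\mathbf 1_{|t'|\le 1/N},\qquad \iint\Gamma_W^2\le \frac{CN^d}w. \tag{5}$$
By (3), both variances are $O(1/(nw))=O(\delta_n^2)$. In particular, $S_0(\Gamma_W)=O_P(w^s)$.

Lemma 5 and (2) give $\widehat\tau_{W^-}-\tau_*=O_P(\delta_n^{\rm leaf})+O(|\Delta|)$, and $\delta_n^{\rm leaf}=o(N^{-s})$. Replacing $\tau_*$ by $\widehat\tau_{W^-}$ therefore changes the statistic by $o_P(\delta_n+|\Delta|)$. ∎

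#### 6.1.2 Construction of the least favorable margins

In the rest of Section 6.1, we assume that $d>4s$ and that $\mathbf X$ is uniform. We fix $\theta_0$ in the interior of $\Theta$, and $t$ is the signed distance to the root split. Let $c_0\in(0,1]$. No constant $C$ will depend on $c_0$.

**Scales.** Let $h=\delta_n^{1/(2s)}$. We have $n^2h^d\delta_n^2\le1$ and $n\delta_n^2\to\infty$, so $nh^d\to0$. If $d\ge2$, let $J$ be the largest integer with $n(4^{J+1}h)^d\le1/4$. If $d=1$, let $J=0$. For $0\le j\le J$, set
$$t_j=4^{j-J}h,\qquad \rho_j=4^{J-j}\,2^{\min(j,J-j)/2}\,h,\qquad \alpha_j=c_0(4^{J-j}h)^s,\qquad \beta_j=c_0t_j^s .$$
Then $J=O(\log n)$ and $t_0<\dots<t_J=h=\rho_J<\dots<\rho_0$. The product $\alpha_j\beta_j$ equals $\delta:=c_0^2\delta_n$ for every $j$. All amplitudes $\alpha_j,\beta_j$ are at most $\epsilon:=n^{-s/d}$. Moreover,
$$\sum_j\alpha_j\rho_j^{-s}\le Cc_0,\qquad nt_0+n^2\sum_{j<J}t_j\rho_j^d+n^2h^d\le C\delta_n^{-2}. \tag{6}$$
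The first bound is a sum of two geometric series, and the second is immediate for $d=1$. For $d\ge2$, we have $\rho_0\asymp n^{-1/d}$, so $nt_0\le Cn^{1+1/d}\delta_n^{1/s}\le C\delta_n^{-2}$. Also, $t_j\rho_j^d\le2^{-j}t_0\rho_0^d$.

**Bumps.** Take a smooth nondecreasing $\chi$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Let $\chi_J(t)=\chi(t/t_J)$. For $j<J$, let $\chi_j(t)=\chi(t/t_j)-\chi(t/t_{j+1})$, which is nonnegative and supported in $[t_j,8t_j]$.

Take $\psi\in C_c^\infty((-1,1))$ with $\sum_{p\in\mathbb Z}\psi(\cdot-p)^2=1$. The bumps of layer $j$ are the functions $\prod_l\psi(x^{(l)}/\rho_j-p_l)$, $\mathbf p\in\mathbb Z^d$, whose supports meet $\mathcal X$. List all bumps as $\phi_1,\dots,\phi_I$, from layer $J$ down to layer 0, and let $j(\iota)$ be the layer of $\phi_\iota$.

Bump $\iota$ *covers* $\mathbf x$ if $\mathbf x\in\operatorname{supp}\phi_\iota$. It is *active* at $\mathbf x$ if, in addition, $t\in\operatorname{supp}\chi_{j(\iota)}$. A point is covered by at most $2^d$ bumps of each layer, and at most $2^{d+1}$ bumps are active there. Put
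$$\theta_\iota(\mathbf x)=\theta_0+\delta\sum_{\iota'\le\iota}\chi_{j(\iota')}(t)\,\phi_{\iota'}(\mathbf x)^2 .$$
Then $\theta_I=\theta_0+\delta$ for $t\ge2t_0$.

**Random profiles.** Let $T=3\log n$ and $\Omega=\epsilon^{-1/(2q+8)}$. Fix an integer $R\ge q+4$, independent of $n$, with $\Omega^{3-R}\le n^{-3}$. Write $k=k_{\theta_0}$. Choose $D$ such that the derivatives of $k$ of order at most $R+2$ in each variable are bounded by $C\langle y\rangle^D\langle z\rangle^D$.

Let $(\mathrm c_m)_{m\ge1}$ be the real trigonometric orthonormal basis of $L^2[-1,1]$, ordered by frequency. For a pair of integers $\eta=(p,m)$, put
$$\psi_\eta(y)=(\psi\,\mathrm c_m)(y-p),\qquad e_\eta=\langle p\rangle^{D+2}m^{-R}\psi_\eta .$$
Then $|e_\eta^{(l)}(y)|\le C\langle y\rangle^{D+2}$ for $l\le R$. Let $\pi_\eta\propto\langle p\rangle^{-2}m^{-2}$ be a probability on $\{|p|\le T+1,\ 1\le m\le\Omega\}$.

Each bump receives a label $\eta_\iota\sim\pi$ and a uniform sign $\sigma_\iota$, all independent. With $j=j(\iota)$, define
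$$a_\iota(\mathbf x,y)=\alpha_j\phi_\iota(\mathbf x)e_{\eta_\iota}(y),\qquad b_\iota(\mathbf x,z)=\tfrac12\beta_j\chi_j(t)\phi_\iota(\mathbf x)\,v_{\iota,\eta_\iota}(\mathbf x,z).$$
The deterministic smooth functions $v_{\iota,\eta}$ are chosen in Lemma 7. For each $\mathbf x$, form the compositions in the response variable
$$A=(\mathrm{id}+\sigma_1a_1)\circ\dots\circ(\mathrm{id}+\sigma_Ia_I),\qquad B^\pm=(\mathrm{id}\pm\sigma_1b_1)\circ\dots\circ(\mathrm{id}\pm\sigma_Ib_I).$$

**The two hypotheses.** We compare two laws of the sample, each averaged over the labels and signs.

- Under $\mathbb P^+$, the margins are $\Lambda\circ A$ and $\Lambda\circ B^+$, and $\theta^0=\theta_0$.
- Under $\mathbb P^-$, the margins are $\Lambda\circ A$ and $\Lambda\circ B^-$, and $\theta^0=\theta_0+\delta\mathbf 1_{t>0}$.

Long compositions are controlled by the following consequence of the chain rule. In any fixed $C^l$ norm, possibly including derivatives in a parameter,
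$$\|(\mathrm{id}+a)\circ(\mathrm{id}+\tilde a)-\mathrm{id}\|\le\|\tilde a\|+C\|a\|\qquad\text{if }\|\tilde a\|\le1. \tag{7}$$
By induction, a composition differs from the identity by at most $C$ times the sum of the norms of its perturbations, provided this sum is small.

#### 6.1.3 Imitating a change of the copula parameter

For a bivariate c.d.f. $G$ and a fixed $\mathbf x$, let
$$M_\iota^\pm G(y,z)=\mathbb E\,G\big(y+\sigma_\iota a_\iota(\mathbf x,y),\,z\pm\sigma_\iota b_\iota(\mathbf x,z)\big),\qquad G_{\iota,\theta}=M_\iota^-\cdots M_1^-H_\theta ,$$
with $G_{0,\theta}=H_\theta$.

**Lemma 7.** *The functions $v_{\iota,\eta}$ can be chosen to vanish for $|z|\ge T+2$ and to satisfy, with $j=j(\iota)$,*
$$|\partial_{\mathbf x}^r\partial_z^lb_\iota|\le C\beta_jt_j^{-|r|}\langle z\rangle^D\qquad(|r|\le q+1,\ l\le R), \tag{8}$$
$$\big\|M_\iota^+G_{\iota-1,\theta_{\iota-1}}-G_{\iota,\theta_\iota}\big\|_{TV}\le n^{-2}\,\mathbf 1\{\iota\text{ is active at }\mathbf x\}. \tag{9}$$

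All the maps above then have derivative $1+o(1)$, so they are increasing diffeomorphisms. The operators $M_\iota^\pm$ are therefore contractions in total variation.

*Proof.* We proceed by induction on $\iota$. Only points where $\iota$ is active matter, since elsewhere $b_\iota=0$ and $\theta_\iota=\theta_{\iota-1}$. At such points, write $\varphi=\mathcal O(\gamma)$ if
$$t_j^{|r|}\,|\partial_{\mathbf x}^r\partial_y^l\partial_z^{l'}\varphi|\le\gamma(\log n)^{C(l')}\qquad\text{for }|y|,|z|\le T+2,$$
whenever $|r|\le q+1$, $|r|+l\le R-1$ and $l'\ge0$, uniformly in the labels and signs. The induction hypothesis includes $v=\mathcal O(1)$ for the earlier bumps.

The construction at $\mathbf x$ involves only those earlier $b_{\iota'}$ that are active at $\mathbf x$. The constants are therefore updated at most $2^{d+1}$ times, and they are uniform in $\iota$ and $n$.

*Step 1: the linear equation.* Let $\zeta=\sum_{|p|\le T+1}\psi(\cdot-p)^2$, which equals 1 on $[-T,T]$. Define
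$$(\mathcal D\varphi)_\eta(\mathbf x,z)=\zeta(z)\,\pi_\eta^{-1}\langle p\rangle^{-D-2}m^R\int\varphi(\mathbf x,y,z)\psi_\eta(y)\,dy .$$
Integrating by parts $R-q-2$ times gives
$$\varphi=\mathcal O(\gamma)\ \Longrightarrow\ \mathcal D\varphi=\mathcal O(\Omega^{q+4}\gamma)=\mathcal O(\epsilon^{-1/2}\gamma). \tag{10}$$
For $\varphi=k$, we may integrate by parts $R+2$ times. This gives
$$\mathcal Dk=\mathcal O(1),\qquad |\partial_z^l(\mathcal Dk)_\eta|\le C\langle z\rangle^D\quad(l\le R). \tag{11}$$

On $[-T,T]^2$, Fourier inversion gives $\varphi=\sum_{|p|\le T+1}\sum_{m\ge1}\psi_\eta\int\varphi\psi_\eta$. The function $\mathbb E[e_\eta(\mathcal D\varphi)_\eta]$ is the part of this series with $m\le\Omega$. If $\varphi=\mathcal O(1)$, the coefficients and their first derivatives in $z$ are at most $m^{1-R}(\log n)^C$. Hence, on this square and for $l,l'\le1$,
$$\big|\partial_y^l\partial_z^{l'}\{\mathbb E[e_\eta(\mathcal D\varphi)_\eta]-\varphi\}\big|\le\Omega^{3-R}(\log n)^C\le n^{-3}(\log n)^C. \tag{12}$$

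*Step 2: the exact equation.* Drop the index $\iota$. Write $G_\theta=G_{\iota-1,\theta}$, with density $\bar g_\theta$, and put $\theta=\theta_{\iota-1}$ and $\theta'=\theta_\iota$. Let $\lambda,\mu$ be uniform on $[-1,1]$ and $\vartheta$ uniform on $[\theta,\theta']$, all independent of each other and of $(\eta,\sigma)$.

Averaging over $\sigma$ produces a mixed second difference of $G_\theta$, so
$$(M^+-M^-)G_\theta=2\,\mathbb E[ab\,\bar g_\theta(y+\lambda a,z+\mu b)].$$
We also have
$$M^-(G_{\theta'}-G_\theta)=(\theta'-\theta)\,\mathbb E[\partial_\theta G_\vartheta(y+\sigma a,z-\sigma b)].$$
Since $2ab=(\theta'-\theta)e_\eta v_\eta$, it follows that
$$M^+G_\theta-M^-G_{\theta'}=(\theta'-\theta)\,g_{\theta_0}\,\{\mathbb E[e_\eta v_\eta]-k-\mathcal E(v)\}, \tag{13}$$
where
$$\mathcal E(v)=\mathbb E\Big[\frac{\partial_\theta G_\vartheta(y+\sigma a,z-\sigma b)}{g_{\theta_0}(y,z)}-k\Big]-\mathbb E\Big[e_\eta v_\eta\Big\{\frac{\bar g_\theta(y+\lambda a,z+\mu b)}{g_{\theta_0}(y,z)}-1\Big\}\Big].$$

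Let $\tilde A,\tilde B$ be the compositions over the earlier bumps. Then $\bar g_\theta$ is an average of $g_\theta(\tilde A,\tilde B)\tilde A'\tilde B'$, and $\partial_\theta G_\vartheta$ is an average of $(k_\vartheta g_\vartheta)(\tilde A,\tilde B)$.

Only $O(\log n)$ bumps cover $\mathbf x$, and all earlier perturbations vary in $\mathbf x$ on scales at least $t_j$. By (7), the functions $\tilde A-\mathrm{id}$, $\tilde B-\mathrm{id}$, $\tilde A'-1$ and $\tilde B'-1$ are $\mathcal O(\epsilon)$. So are $a$, $\theta-\theta_0$ and $\vartheta-\theta_0$, and so is $b$ if $v=\mathcal O(1)$.

By tameness, displacing the arguments of $\log g$ or $k$ by $\mathcal O(\epsilon)$ changes these functions by $\mathcal O(\epsilon)$. Furthermore, changing $v$ by $\mathcal O(\gamma)$ moves only the argument $z$, and moves it by $\mathcal O(\epsilon\gamma)$. Thus, for $v,\tilde v=\mathcal O(1)$,
$$\mathcal E(v)=\mathcal O(\epsilon),\qquad v-\tilde v=\mathcal O(\gamma)\ \Longrightarrow\ \mathcal E(v)-\mathcal E(\tilde v)=\mathcal O(\epsilon\gamma). \tag{14}$$

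*Step 3: a finite iteration.* Set $v^0=\mathcal Dk$ and $v^{i+1}=\mathcal D(k+\mathcal E(v^i))$. By (10), (11) and (14), $v^{i+1}-v^i=\mathcal O(\epsilon^{(i+1)/2})$. Take $i=\lceil6d/s\rceil$ and $v=v^{i+1}$. Then $v=v^0+\mathcal O(\epsilon^{1/2})$, which gives $v=\mathcal O(1)$ and (8).

The expression in braces in (13) is the sum of two terms. One is the truncation error (12) for $\varphi=k+\mathcal E(v^i)$. The other is $\mathcal E(v^i)-\mathcal E(v^{i+1})=\mathcal O(n^{-3})$. Applying $\partial_y\partial_z$ to (13) shows that the two densities differ by at most $n^{-3}(\log n)^Cg_{\theta_0}$ on $[-T,T]^2$. The compositions move points by $o(1)$, so both laws have mass $O(e^{-T})=O(n^{-3})$ outside this square. This proves (9). ∎

#### 6.1.4 Smoothness of the margins

Call the functions $a_\iota$ and $b_\iota$ *factors*. A factor $\mathfrak f$ has an amplitude and a scale $(\gamma_{\mathfrak f},\ell_{\mathfrak f})$, equal to $(\alpha_j,\rho_j)$ for $a_\iota$ and to $(\beta_j,t_j)$ for $b_\iota$.

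In the definitions of $A$ and $B=B^\pm$, give each factor its own copy of $\mathbf x$, and replace its sign by a free multiplier in $[-1,1]$. For $\theta\in\Theta$, let $p=g_\theta(A,B)A'B'$ be the resulting density.

**Lemma 8.** *Consider a derivative $\partial p$ with respect to the multipliers and the copies, of total order at most $q+2$ and of order at most $q+1$ in the copies. Then*
$$|\partial p|\le C\langle y\rangle^C\langle z\rangle^C\,p\,\prod_{\mathfrak f}\gamma_{\mathfrak f}\,\ell_{\mathfrak f}^{-r_{\mathfrak f}}, \tag{15}$$
*where the product is over the differentiated factors, and $r_{\mathfrak f}$ is the order in the copy of $\mathfrak f$. If $c_0$ is small enough, every realization of the margins satisfies Assumption 1 under both hypotheses.*

*Proof.* Group consecutive factors that are not differentiated into blocks. There are boundedly many blocks, and by (7) each is within $o(1)$ of the identity in $C^R$. Apply the chain rule to
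$$\log p=\log g_\theta(A,B)+\log A'+\log B'.$$
Each resulting term contains each differentiated factor at least once, with $r_{\mathfrak f}$ derivatives in $\mathbf x$ in total. Tameness, (8) and the bound on $e_\eta$ then give (15). The moments of $p$ are uniformly bounded, so $\|\partial p\|_1\le C\prod\gamma_{\mathfrak f}\ell_{\mathfrak f}^{-r_{\mathfrak f}}$.

By (6) and the bound on the number of active bumps, $\sum\gamma_{\mathfrak f}\ell_{\mathfrak f}^{-s}\le Cc_0$, where the sum is over the factors whose support contains a given point. A derivative in $\mathbf x$ is a sum of derivatives in the copies. Those of orders $1,\dots,q$ therefore have $L^1$ norm at most $Cc_0$.

To compare derivatives of order $q$ at $\mathbf x$ and $\mathbf x'$, move the copies one at a time. Only factors whose support contains $\mathbf x$ or $\mathbf x'$ contribute. Moving the copy of $\mathfrak f$ changes a given term by at most
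$$C\gamma_{\mathfrak f}\ell_{\mathfrak f}^{-r_{\mathfrak f}}\min\{1,|\mathbf x-\mathbf x'|/\ell_{\mathfrak f}\}\le C\gamma_{\mathfrak f}\ell_{\mathfrak f}^{-s}|\mathbf x-\mathbf x'|^{s-q},$$
multiplied by the product over the other differentiated factors. When $r_{\mathfrak f}=0$, the first option in the minimum is obtained by sending the multiplier of $\mathfrak f$ to zero. Summing gives a Hölder constant of at most $Cc_0$. Finally, $\|p\|_1=1\le L$. ∎

#### 6.1.5 Distance between the two hypotheses

**Proposition 9.** *We have $\mathfrak h^2(\mathbb P^+,\mathbb P^-)\le Cc_0^4+C/n$.*

*Proof.* Condition on the design. Join two design points if their sup-norm distance is at most $2\rho_0$, and call the connected components *clusters*. No bump covers points of two clusters. The responses of distinct clusters are thus independent under both hypotheses, and $\mathfrak h^2$ is at most the sum of the contributions of the clusters.

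*Step 1: a cluster of $M$ points contributes at most $CM^6\delta^2$.* By (2) and the joint convexity of $\mathfrak h^2$, changing $\theta^0$ costs at most $C\sqrt M\delta$ in Hellinger distance. It remains to replace $\sigma_\iota b_\iota$ by $-\sigma_\iota b_\iota$ for at most $2^{d+1}M$ active bumps, which we do one at a time. By convexity, we may fix all labels and all signs other than $\sigma_\iota$.

Let $P(\lambda,\mu)$ be the density of the cluster when $a_\iota$ and $b_\iota$ have multipliers $\lambda$ and $\mu$. Let $V=\sum_i\langle y_i\rangle^C\langle z_i\rangle^C$, summed over the cluster. By (15),
$$|\partial_\lambda P|\le C\alpha_jVP,\qquad|\partial_\mu P|\le C\beta_jVP,\qquad|\partial_\lambda\partial_\mu P|\le C\delta V^2P .$$
Hence $\Psi=[\{P(\lambda,\mu)+P(-\lambda,-\mu)\}/2]^{1/2}$ satisfies $|\partial_\lambda\partial_\mu\Psi|\le C\delta V^2\Psi$. Since $\Psi(0,1)=\Psi(0,-1)$,
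$$\|\Psi(1,1)-\Psi(1,-1)\|_2\le\int_0^1\!\int_{-1}^1\|\partial_\lambda\partial_\mu\Psi\|_2\,d\mu\,d\lambda\le CM^2\delta .$$
The left side is the Hellinger cost of one replacement. The triangle inequality concludes this step.

*Step 2: clusters without exposed points.* Call a design point *exposed* in either of two cases:

- $0<t\le2t_0$;
- for some $j$, we have $t\in\operatorname{supp}\chi_j$ and another design point lies within distance $2\rho_j$.

Consider a cluster of $M$ points, none of them exposed. For a point $\mathbf X_i$ with $t>0$, let $\iota(i)$ be its last active bump. The bumps are listed from fine to coarse, so those with $\iota\le\iota(i)$ that cover $\mathbf X_i$ cover no other design point. Call them private.

Condition on the labels and signs of all bumps that are not private. The responses are then independent, and those with $t\le0$ have the same law under both hypotheses. For $t>0$, the two laws of $\mathbf Y_i$ are the images of
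$$M^+_{\iota(i)}\cdots M_1^+H_{\theta_0}\qquad\text{and}\qquad G_{\iota(i),\theta_0+\delta}$$
under one and the same map, because the later bumps are inactive at $\mathbf X_i$. We have $\theta_{\iota(i)}(\mathbf X_i)=\theta_0+\delta$. Telescoping (9) shows that these laws are within $2^{d+1}n^{-2}$ in total variation. The cluster therefore contributes at most $CMn^{-2}$.

*Step 3: averaging over the design.* Let $M_i$ be the size of the cluster of $\mathbf X_i$. Steps 1 and 2 give
$$\mathfrak h^2(\mathbb P^+,\mathbb P^-)\le C\delta^2\,\mathbb E\sum_iM_i^6\,\mathbf 1\{\mathbf X_i\text{ exposed}\}+C/n .$$
A uniform point is joined to a given point with probability at most $(4\rho_0)^d\le1/(4n)$. Counting spanning trees,
$$\mathbb P(M_i\ge M\mid\mathbf X_i)\le\binom n{M-1}M^{M-2}(4n)^{1-M}\le e\,(e/4)^{M-1}.$$
Thus $\mathbb E[M_i^6|\mathbf X_i]\le C$. If $\mathbf X_i$ and $\mathbf X_l$ are joined, their cluster is the union of the cluster of each point after deleting the other. So $\mathbb E[M_i^6|\mathbf X_i,\mathbf X_l]\le C$ on that event.

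A union bound over the ways of being exposed, followed by (6), yields
$$\mathbb E\sum_iM_i^6\,\mathbf 1\{\mathbf X_i\text{ exposed}\}\le C\Big(nt_0+n^2\sum_{j<J}t_j\rho_j^d+n^2h^d\Big)\le C\delta_n^{-2}.$$
Since $\delta=c_0^2\delta_n$, the result follows. ∎

**Remark 1.** We also use two versions of the construction with a single layer. Replace $\delta_n$ by $\delta_n^{\rm leaf}$, take $J=0$, and let $\chi_0$ be either $1$ or $\mathbf 1_{t>0}$. Under $\mathbb P^-$, take $\theta^0=\theta_0+\delta\chi_0$.

Lemmas 7 and 8 hold with the same proofs, on $\mathcal X$ in the first version and on each side of the split in the second. Now $\theta_I=\theta_0+\delta\chi_0$ everywhere, so the first case in the definition of an exposed point is not needed. The last bound of Step 3 becomes $Cn^2h^d=C(\delta_n^{\rm leaf})^{-2}$, and Proposition 9 remains valid.

### 6.2 Proofs of Proposition 1 and Theorem 2

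*Upper bounds.* The upper bound in Proposition 1 is Lemma 5.

For Theorem 2(i), apply Lemma 5 or Lemma 6 to a pair of adjacent leaves. If their parameters are equal, the statistic is $O_P(\delta_n)$. Otherwise, by (2), its absolute value is at least $c|\theta_+-\theta_-|-O_P(\delta_n)$ with probability tending to one, for a fixed $c>0$. With separation $C\delta_n$ and threshold $\sqrt C\delta_n$, the limiting probability of any error among the finitely many pairs tends to zero as $C\to\infty$.

The leaves within a node are connected by adjacency. Hence $\theta^0$ is nonconstant on a node exactly when the node contains two adjacent leaves with different values. Correct decisions therefore give $\mathbb T^0$. For (iii), use Lemma 5 in every dimension.

*Lower bounds.* Any rule that chooses between two laws at Hellinger distance $\mathfrak h$ errs with probability at least $(1-\mathfrak h)/2$ under one of them.

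If $d\le4s$, take a uniform design and fixed logistic margins. By (2), changing $\theta^0$ by $cn^{-1/2}$, everywhere or on one side of the root split, gives $\mathfrak h^2\le Cc^2$ for the sample. This proves all three lower bounds in this case.

If $d>4s$, Lemma 8 shows that $\mathbb P^+$ and $\mathbb P^-$ are mixtures of sample laws from $\mathcal P(c_0^2\delta_n)$. The tree $\mathbb T^0$ has one leaf under the first and two leaves under the second. Proposition 9, with $c_0\to0$, proves Theorem 2(ii). The two versions in Remark 1 give the lower bounds of Proposition 1 and Theorem 2(iii). ∎

### 6.3 Proof of Theorem 3

Partition $\mathcal X$ into finitely many equal *pilot cubes* of fixed side at most $\ell/16$. By Lemma 5, with probability tending to one, $\widehat\tau$ has error at most $\delta_n^{\rm leaf}\log n$ on every pilot cube where $\theta^0$ is constant.

Consider the $O(n^{2d})$ windows of side $\ell/2$ with center in $n^{-2}\mathbb Z^d$. In each half of each window, choose a pilot cube at distance at least $\ell/16$ from the middle plane, and denote the two estimates by $\widehat\tau^\pm$. Put $W$ in $\widehat{\mathcal W}$ if its statistic exceeds $\delta_n(\log n)^{7/4}$ in absolute value. The statistic is $\widehat\tau^+-\widehat\tau^-$ if $d\le d_s$, and $S(\Gamma_W,\widehat\tau^-)$ otherwise.

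Every window of side $\ell$ contains a grid window with the same axis and with center within $n^{-2}$ of its own. When $d\le d_s$, both claims follow at once.

Let $d>d_s$. Each of the polynomially many cells contains a binomial number of points with bounded mean. With probability tending to one, none contains more than $\log n$ points of the second half-sample. Given such a half-sample, $S_i(\Gamma_W)$ is an average of $n'$ independent variables, bounded by $C(\log n)/w$ and nonzero with probability at most $Cw$. By (5), its conditional mean is an average of $n'$ independent variables, bounded by $CN$ and nonzero with probability at most $C/N$.

We have $N\le1/w$ and $nw=\delta_n^{-2}\gg\log n$. Two applications of Bernstein's inequality and a union bound give, with probability tending to one,
$$\max_W\max_{i=0,1}|S_i(\Gamma_W)-\mathbb ES_i(\Gamma_W)|\le C\delta_n(\log n)^{3/2}.$$

Consider a grid window on which $\theta^0$ is constant, or which is nearly centered on a jump as in (ii). By (5), moving the jump onto the middle plane changes the means by at most $Cn^{-2}(1/w+N)=o(\delta_n)$, so (4) applies. On the events above, $|S_0(\Gamma_W)|\le Cw^s$ and $|\widehat\tau^--\tau_*|\le C(N^{-s}+|\Delta|)$. Therefore, uniformly over these windows,
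$$S(\Gamma_W,\widehat\tau^-)=\Delta\{I_W+o(1)\}+O\big(\delta_n(\log n)^{3/2}\big).$$
Since $I_W$ is bounded below, both claims follow. ∎

### 6.4 Proof of Proposition 4

Call a positive function *log-tame* if its logarithm is tame. Log-tame functions are stable under sums, products, quotients and powers with tame exponents. A log-tame function with a polynomial bound is tame. A tame function bounded below by the reciprocal of a polynomial is log-tame.

Write $u=\Lambda(y)$, $v=\Lambda(z)$, $r_1=-\log u$ and $r_2=-\log v$. The functions $u$ and $1-u$ are log-tame. Let $\mathfrak m(y)=-\log u/(1-u)\ge1$. This function is tame: it is a smooth function of $u$ on $[1/2,1]$, and its denominator is at least $1/2$ elsewhere. Hence $r_1=(1-u)\mathfrak m(y)$ is tame and log-tame, and so is $r_2$.

*Frank family.* The function $C_\theta(u,v)$ is smooth on $\Theta\times[0,1]^2$, with positive density $c_\theta$. Thus $g_\theta=u(1-u)v(1-v)c_\theta$ is log-tame. The derivative $\partial_\theta C_\theta$ vanishes on the boundary of the square, so it equals $u(1-u)v(1-v)$ times a smooth function. Hence $k_\theta$ is tame.

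*Gaussian family.* Let $\xi=\Phi^{-1}\circ\Lambda$, where $\Phi$ is the standard normal c.d.f. Mills' ratio gives $\xi'\asymp1/\langle\xi\rangle$, and differentiation gives $\xi''=\xi'(1-2\Lambda+\xi\xi')$. By induction, $\xi$ is tame. Consequently $\xi'$ and $g_\theta$ are log-tame. The derivative of the bivariate normal c.d.f. in its correlation is its density, so $k_\theta=1/\{\xi'(y)\xi'(z)\}$, which is tame.

*Gumbel family.* Put $Z=(r_1^\theta+r_2^\theta)^{1/\theta}$ and $\xi=\theta\log(r_1/r_2)$. Both are tame, and $Z$ is log-tame. Differentiating $H_\theta=e^{-Z}$ gives
$$g_\theta=\frac{e^{-Z}Z(Z+\theta-1)\Lambda(\xi)\Lambda(-\xi)}{\mathfrak m(y)\mathfrak m(z)},\qquad k_\theta=\frac{\mathfrak m(y)\mathfrak m(z)\{\mathfrak m(\xi)+\mathfrak m(-\xi)\}}{\theta^2(Z+\theta-1)} .$$
Since $\theta-1$ is bounded away from zero, $g_\theta$ is log-tame and $k_\theta$ is tame.

*Clayton family.* The ratio $(1-u^\theta)/(1-u)=\theta\,\mathfrak m(y)\int_0^1e^{-a\theta r_1}da$ is tame and at least $\min(1,\theta)$. Therefore $Z_1=u^{-\theta}-1$, $Z_2=v^{-\theta}-1$ and $Z=1+Z_1+Z_2$ are log-tame. Differentiating $H_\theta=Z^{-1/\theta}$ gives
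$$g_\theta=(1+\theta)(1-u)(1-v)(uv)^{-\theta}Z^{-2-1/\theta},$$
$$k_\theta=\frac{(1-u^\theta)(1-v^\theta)}{\theta^2(1+\theta)(1-u)(1-v)}\int_{[0,1]^2}\frac{Z\,da\,db}{1+aZ_1+bZ_2}.$$
The integral is at most $1+\theta(r_1+r_2)$. Each derivative of the integrand is bounded by the integrand times a polynomial, uniformly in $(a,b)$. Hence $k_\theta$ is tame, and $g_\theta$ is log-tame.

*Kendall's tau.* We have $\tau'(\theta)=8\int\partial_\theta C_\theta\,dC_\theta$. For the last three families, this is positive because $k_\theta>0$. The Frank family is nondecreasing in $\theta$ (Nelsen, 2006). Moreover, $\partial_\theta C_\theta$ is not identically zero, because $c_\theta(0,0)=\theta/(1-e^{-\theta})$ has a positive derivative. So $\tau'>0$ for this family too. ∎
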